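# Minimax Generalization Bounds for Nonparametric Prior Learning in Differential Equation Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of data-dependent priors from $n$ historical inverse problems with $m$ measurements each. The PAC-Bayesian bound of Jia, Meng, Xu and Yao for this problem contains within-task terms of order $m^{-1/2}$, including a charge for the dependence of the prior on the data. We remove these terms for arbitrary prediction functions, provided that the tasks overlap with a reference distribution up to a constant $\kappa$. The resulting gap has order
$$n^{-1/2}\exp\Big(C\sqrt{\kappa\ln^3 n/m}\Big),$$
and a lower bound shows that this is minimax optimal up to absolute constants. Thus order $\kappa\ln^3 n$ measurements per task are necessary and sufficient for the rate $n^{-1/2}$. We also construct a hyper-posterior that satisfies an oracle inequality with remainder of order $1/n$. The assumptions are verified for diffusion and Darcy flow problems.

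## 1 Introduction

In Bayesian inversion for partial differential equations (PDEs), the prior supplies the information that sparse and noisy measurements lack (Stuart, 2010). When many related problems have been observed, it can be learned. Jia et al. (2023) proposed to learn a *prediction function*, which maps the dataset of a new problem to a prior for that problem.

Their main result is a PAC-Bayesian bound on the transfer error (their Theorem 2.4). Its explicit form (their Corollary 2.10), for datasets of size $m$, states that with probability $1-\delta$,
$$
\mathcal L(\mathscr Q,\mathcal T)\le\hat{\mathcal L}(\mathscr Q)+\Big(\frac1\lambda+\frac1\gamma\Big)D_{\rm KL}(\mathscr Q\|\mathscr P)+\Big[\frac n\gamma\bar D+\frac{n\ln\Psi_E}{2\gamma}+\frac{\gamma s_{\rm I}^2}{nm}\Big]+\frac{\lambda s_{\rm II}^2}{2n}+\frac{\ln(1/\delta)}{\sqrt n}.\tag{1}
$$
Here $\hat{\mathcal L}$ is the training error, $\bar D$ is the average divergence of the base posteriors from their priors, and $\Psi_E$ limits how strongly the prior depends on the data. For every $\gamma$, the bracket is at least $2s_{\rm I}\sqrt{(\bar D+\frac12\ln\Psi_E)/m}$. It does not decrease with $n$.

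Two lines of work bear on this term. The first sharpens the empirical bounds of Pentina and Lampert (2014) and Rothfuss et al. (2021). Zakerinia et al. (2024) allow general learning algorithms. Guan and Lu (2022) and Zakerinia and Lampert (2025) reach order $1/n+1/m$, up to complexity factors, for bounded losses and small training error. These bounds keep a within-task divergence. Stability can replace that divergence, at the price of restricting the learner (Maurer, 2005; Farid and Majumdar, 2021). Ding et al. (2021) reduce it when historical datasets are larger than future ones. A leave-one-out estimate concerns datasets of size $m-1$, on which a general prediction function may behave differently.

The second line concerns oracle inequalities. For bounded losses and data-independent priors, Riou et al. (2023) show that learning the prior costs order $1/n$. Their benchmark is a penalized risk that again contains a within-task divergence. Jia et al. leave tighter empirical bounds and oracle bounds for prediction functions as open problems.

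### 1.1 Our contribution

We replace a few measurements of each task by synthetic ones and test the resulting posterior on a measurement that was removed. We then extrapolate in the number of replacements to zero. This gives three results.

1. **A bound without within-task complexity** (Theorem 2.4 and Corollary 2.6). It is two-sided, holds for every measurable prediction function, and contains neither $\bar D$ nor $\Psi_E$. It reaches the rate $n^{-1/2}$ when $m\gtrsim\kappa\ln^3n$. For (1), with $\bar D+\ln\Psi_E$ of order one, this rate requires $m\gtrsim n$.
2. **A matching lower bound** (Theorem 2.8). No method improves the joint dependence on $n$, $m$, $\kappa$, the hyper-level complexity and $\delta$, except through absolute constants.
3. **An oracle inequality** (Theorem 4.2). Its benchmark is the actual transfer error, and its remainder has order $1/n$.

The price is an overlap condition on the tasks. In Section 3 we derive it from the conditions that Jia et al. impose on PDE problems with truncated priors.

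Several ingredients are borrowed. Hiding synthetic points among real ones is the shuffling method of sample amplification (Axelrod et al., 2020, 2022). Adding contamination and extrapolating it away goes back to Cook and Stefanski (1994). Our quadratically spaced nodes and their rounding adapt the quantization filters of Güntürk (2003) and Deift et al. (2011). The lower bound combines secret sharing (Shamir, 1979) with a complex-analytic argument in the spirit of Borwein et al. (1999) and Polyanskiy et al. (2017). The change-of-measure steps are standard (Catoni, 2007).

Section 2 develops the general theory, Section 3 treats inverse problems, and Section 4 gives the learning algorithm. Section 5 discusses limitations. The proofs are in Appendix A.

## 2 Learning Theory of Prior Measures

### 2.1 Bayesian formulation

Let the data space $\mathcal Z$, the parameter space $\mathcal U$ and the hyper-parameter space $\Theta$ be Polish. Tasks $(\mathbb D_i,m_i)$, $i=1,\dots,n$, are drawn independently from an environment $\mathcal T$, and we observe $S_i\sim\mathbb D_i^{m_i}$. We drop the index for a generic task.

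The prediction function with parameter $\theta$ produces a prior $\mathbb P_S^\theta$, which is updated to a base posterior $\mathbb Q_S^\theta=\mathbb Q(S,\mathbb P_S^\theta)$. We require only that $(\theta,S)\mapsto\mathbb Q_S^\theta$ be a Markov kernel. For a measurable loss $\ell$, put
$$
\mathcal L(u,\mathbb D)=\mathbb E_{z\sim\mathbb D}\ell(u,z),\qquad
\ell_\theta(S,z)=\mathbb E_{u\sim\mathbb Q_S^\theta}\ell(u,z),\qquad
\mathcal L(\theta,\mathcal T)=\mathbb E\,\mathcal L(\mathbb Q_S^\theta,\mathbb D).
$$
A measure written in place of $u$ or $\theta$ denotes an average. Thus $\mathcal L(\mathscr Q,\mathcal T)=\mathbb E_{\theta\sim\mathscr Q}\mathcal L(\theta,\mathcal T)$ is the transfer error in (1). The hyper-prior $\mathscr P$ is fixed.

Fix $m$ with $m_i\ge m$ almost surely. The last $m$ entries of a dataset are called *active*. The remaining entries, possibly none, form the *pilot*. The base posterior always receives the whole dataset.

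Each task is supplied with a reference distribution $\mathbb D'$, which may be random and may depend on the pilot. Let $\mathcal F$ be generated by the task, the pilot and $\mathbb D'$. Given $\mathcal F$, the active entries have law $\mathbb D^m$, and we draw an independent reference sample from $(\mathbb D')^m$. All these objects are i.i.d. across tasks.

**Assumption 2.1 (overlap).** There are $\kappa\ge1$ and $\rho\in[0,1]$ such that, outside an event in $\mathcal F$ of probability at most $\rho$, the density $q=d\mathbb D'/d\mathbb D$ exists and $\mathbb E_{z\sim\mathbb D}\,q(z)^2\le\kappa$. The overlap is *strong* if $q\le\kappa$ there.

Since $q$ has mean one, the strong condition implies the first. Neither involves the prediction function.

### 2.2 General theory

Choose an integer $k\ge1$ with $m\ge729\kappa k$, and set
$$
b=9\sqrt{\kappa k^3/m},\qquad\Lambda=e^{12b},\qquad\beta_k=e^{-k}+2\sqrt\rho .
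$$
Let $a>0$ solve $a^2=b(1+\pi a/2)$. Define nodes and weights, indexed by $0\le j\le k$, through
$$
r_0=1,\qquad r_j=\Big\lceil r_{j-1}\frac{a^2+j^2}{a^2+(j-1)^2}\Big\rceil,\qquad w_j=\prod_{i\ne j}\frac{r_i}{r_i-r_j}.\tag{2}
$$

**Lemma 2.2.** *We have $1=r_0<\dots<r_k\le2k^2/b\le m$. Every polynomial $P$ of degree at most $k$ satisfies $\sum_jw_jP(r_j)=P(0)$. Moreover,*
$$\sum_{j=0}^k|w_j|\,e^{br_j/(2k)}\le\Lambda .$$

Order the active positions uniformly at random. Let $S^{(r)}$ be the dataset in which the first $r$ positions of this order are overwritten by reference points, so that $S^{(0)}=S$. Let $z^*$ be the original entry in the first position. The *extrapolated multi-task error* is
$$
\tilde{\mathcal L}(\theta)=\frac1n\sum_{i=1}^n\sum_{j=0}^kw_j\,\ell_\theta\big(S_i^{(r_j)},z_i^*\big).\tag{3}
$$
For $r\ge1$, the point $z^*$ has law $\mathbb D$ given $\mathcal F$ and $S^{(r)}$. Each summand is therefore a test error on a dataset of the correct size. The next lemma shows that the weights cancel the effect of the synthetic points.

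**Lemma 2.3.** *Suppose Assumption 2.1 holds. Let $h$ be a measurable function of a dataset and of the variables generating $\mathcal F$. Then*
$$
\Big|\sum_jw_j\,\mathbb Eh(S^{(r_j)})-\mathbb Eh(S)\Big|\le\Lambda\beta_k\max_{0\le r\le m}\|h(S^{(r)})\|_{L^2}\tag{4}
$$
*whenever the right side is finite. If the overlap is strong and $0\le h\le H$, then also*
$$
\sum_j|w_j|\,\mathbb Eh(S^{(r_j)})\le\Lambda\big(\mathbb Eh(S)+\beta_kH\big).\tag{5}
$$

We first state the bound with a general log moment generating function.

**Theorem 2.4.** *Suppose Assumption 2.1 holds and the losses above are integrable. For $\lambda>0$, define*
$$
\Pi(\lambda)=\ln\mathbb E_{\theta\sim\mathscr P}\mathbb E\,e^{\lambda|\tilde{\mathcal L}(\theta)-\mathbb E\tilde{\mathcal L}(\theta)|},\qquad
V_\theta=\inf_{c\in\mathbb R}\max_{0\le r\le m}\big\|\mathcal L(\mathbb Q^\theta_{S^{(r)}},\mathbb D)-c\big\|_{L^2}.
$$
*With probability at least $1-\delta$, every hyper-posterior $\mathscr Q$ satisfies*
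$$
\mathbb E_{\theta\sim\mathscr Q}\big|\mathcal L(\theta,\mathcal T)-\tilde{\mathcal L}(\theta)\big|\le\frac{D_{\rm KL}(\mathscr Q\|\mathscr P)+\Pi(\lambda)+\ln(1/\delta)}{\lambda}+\Lambda\beta_k\,\mathbb E_{\theta\sim\mathscr Q}V_\theta .
$$

**Assumption 2.5 (sub-Gaussian loss).** All base posteriors are supported on a set $\mathcal U_0$. For almost every task and every $u\in\mathcal U_0$, the variable $\ell(u,z)-\mathcal L(u,\mathbb D)$ is sub-Gaussian with variance factor $s_{\rm I}^2$, and $\mathcal L(u,\mathbb D)$ lies in a fixed interval of length $2s_{\rm II}$. Write $s^2=s_{\rm I}^2+s_{\rm II}^2$.

**Corollary 2.6.** *Under Assumptions 2.1 and 2.5, with probability at least $1-\delta$, every $\mathscr Q$ satisfies*
$$
\big|\mathcal L(\mathscr Q,\mathcal T)-\tilde{\mathcal L}(\mathscr Q)\big|\le s\,e^{108\sqrt{\kappa k^3/m}}\left(2\sqrt{\frac{D_{\rm KL}(\mathscr Q\|\mathscr P)+\ln(2/\delta)}{n}}+e^{-k}+2\sqrt\rho\right).\tag{6}
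$$

**Remark 2.7.** Take $k=\lceil\frac12\ln n\rceil$ and $\rho\le1/n$. The last two terms in the parentheses sum to at most $3/\sqrt n$. The exponential factor is bounded if $m\gtrsim\kappa\ln^3n$, and it is $n^{o(1)}$ as soon as $m/(\kappa\ln n)\to\infty$.

The empirical terms of (1) and (6) differ, but the resulting certificates can be compared because (6) is two-sided. Our upper certificate exceeds the true transfer error, and hence any other valid upper bound, by at most twice the right side of (6).

### 2.3 Optimality for data-dependent priors

A *problem* consists of finite spaces $\mathcal Z$ and $\mathcal U$, a loss in $[0,1]$, a fixed known $\mathbb D'$, and kernels $\mathbb Q_S^\theta$ indexed by $\Theta=\{\pm1\}^d$. An environment is *admissible* if $m_i=m$ and $\mathbb D'\le\kappa\mathbb D$ almost surely.

A possibly randomized statistic $T(\theta;S_1,\dots,S_n)$ has *width* $\Delta$ if, in every admissible environment,
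$$\max_\theta|T(\theta)-\mathcal L(\theta,\mathcal T)|\le\Delta$$
with probability at least $1-\delta$. A certificate that lies between $\mathcal L$ and $\mathcal L+2\Delta$ with this probability yields such a statistic. Let $\Delta^*$ be the supremum, over problems, of the infimum of the attainable widths.

**Theorem 2.8.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge16$, $0<\delta\le1/16$ and $K=d+\ln(1/\delta)$, and suppose $L=\ln(n/K)\ge1$. Then*
$$
c\sqrt{\frac Kn}\,e^{cA}\le\Delta^*\le C\sqrt{\frac Kn}\,e^{CA},\qquad A=\min\Big\{L,\sqrt{\frac{\kappa L^3}{m}}\Big\}.
$$
*In addition, $\Delta^*\ge ce^{-2m/\kappa}$.*

**Remark 2.9.** As $n/K\to\infty$, we have $\Delta^*=O(\sqrt{K/n})$ if and only if $m\gtrsim\kappa\ln^3(n/K)$.

For fixed large $m/\kappa$, the width that remains as $n\to\infty$ is $e^{-\Theta(m/\kappa)}$. The upper bound follows from (6) with $k=\lfloor m/(216^2\kappa)\rfloor$, since then $\Lambda e^{-k}\le e^{-k/2}$.

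For $\kappa\ge m$, the width is bounded below by a constant. The overlap assumption therefore cannot simply be omitted.

## 3 Learning Priors for Inverse Problems

### 3.1 General assumptions and formulas

A task is now determined by a true parameter $u^\dagger$. Its measurements are
$$y=\mathcal L_x\mathcal G(u^\dagger)+\eta,\qquad x\sim\mathbb D_1,\quad\eta\sim\mathcal N(0,\Gamma).$$
Here $\mathcal G$ is the forward operator, and $\mathcal L_x$ takes values in a separable Hilbert space $\mathcal H$. The noise is independent of $x$, and is realized in a larger space if $\Gamma$ is not trace class. The design law $\mathbb D_1$ and $\Gamma$ are known. With $g_u(x)=\Gamma^{-1/2}\mathcal L_x\mathcal G(u)$, the loss is the potential
$$\ell(u,z)=\tfrac12\|g_u(x)\|^2-\langle g_u(x),\Gamma^{-1/2}y\rangle .$$

**Assumption 3.1.** The true parameters and all base posteriors are supported on a set $\mathcal U_0$. For some positive definite trace-class operator $\mathcal C$ and some $M<\infty$, we have $\|\mathcal C^{-1/2}g_u(x)\|\le M$ for all $x$ and all $u\in\mathcal U_0$.

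This holds in the setting of Lemma 3.7 of Jia et al., with $\mathcal C=\mathcal C_1^s$ and $M=M_1(R_u)$ in their notation.

**Lemma 3.2.** *Suppose Assumption 3.1 holds, and put $B=\|\mathcal C\|^{1/2}M$.*

1. *Assumption 2.5 holds with $s^2=2B^4+B^2$.*
2. *Assumption 4.1 below holds with $\ell^*=\ell(u^\dagger,\cdot)$ and $c_0=2(B+1)^2$.*
3. *Let $\mathbb D'$ be the law of $(x,\eta)$ conditioned on $\|\mathcal C^{1/2}\Gamma^{-1/2}\eta\|^2\le2\operatorname{Tr}\mathcal C$. Then strong overlap holds with $\rho=0$ and $\kappa=2\exp\big(B^2/2+M\sqrt{2\operatorname{Tr}\mathcal C}\big)$.*

### 3.2 Linear and nonlinear problems

The reference in Lemma 3.2 is pure noise, and its constant $\kappa$ is exponential in the signal-to-noise ratio. For point measurements, a pilot and the regularity of the PDE give an absolute constant.

**Lemma 3.3.** *Let $\mathcal H=\mathbb R$ and $\Gamma=\tau^2$. Suppose the design space has a fixed partition into $N$ cells of mass $1/N$, on each of which every true signal $x\mapsto\mathcal L_x\mathcal G(u^\dagger)$ oscillates by at most $\tau/2$. Suppose the pilot has at least $9N\ln(2N/\rho)$ entries. Let $\hat g$ be the cellwise average of its responses, set to zero on empty cells. Then the reference $x\sim\mathbb D_1$, $y\sim\mathcal N(\hat g(x),\tau^2/2)$ gives strong overlap with $\kappa=4$ and failure probability $\rho$.*

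Take a uniform design and $\tau\le1$.

*Backward diffusion.* On $(0,1)$, the heat semigroup at a fixed positive time maps bounded subsets of $L^2$ to uniformly bounded, uniformly Lipschitz functions. If $\mathcal U_0$ is bounded in $L^2$, both lemmas apply with $N=O(\tau^{-1})$.

*Darcy flow.* Let $-\nabla\cdot(e^u\nabla w)=f$ on $(0,1)^2$, with zero boundary values, $f\in L^\infty$ and $\mathcal U_0$ bounded in $L^\infty$. The solutions are uniformly bounded in $C^\alpha([0,1]^2)$ for some $\alpha>0$ (Gilbarg and Trudinger, 2001, Theorems 8.16 and 8.29). Both lemmas apply with $N=O(\tau^{-2/\alpha})$.

In either case, choose $k=\lceil\ln n\rceil$ and $\rho=n^{-2}$. Datasets of size
$$m_i\ge C\big(\ln^3n+N\ln(Nn)\big),$$
with $C$ absolute, then give $\Lambda\le2$ and $\beta_k\le3/n$.

## 4 Learning Algorithms

Minimizing $\tilde{\mathcal L}(\mathscr Q)+D_{\rm KL}(\mathscr Q\|\mathscr P)/\lambda$ leads to the following procedure. It uses $k+1$ base posteriors per task for each value of $\theta$.

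**Algorithm 1 (prior learning by extrapolation).**

1. Compute the nodes and weights (2).
2. For each task, draw the reference sample and the random order, and form (3).
3. Return the hyper-posterior $\hat{\mathscr Q}$ with $d\hat{\mathscr Q}/d\mathscr P\propto e^{-\lambda\tilde{\mathcal L}(\theta)}$.

On a new problem, one draws $\theta\sim\hat{\mathscr Q}$ and uses $\mathbb Q^\theta_S$ with the complete, unmodified dataset.

**Assumption 4.1 (Bernstein condition).** All base posteriors are supported on $\mathcal U_0$, and each task has an integrable baseline loss $\ell^*(z)$, which need not be known. Put $\mathcal R(u,\mathbb D)=\mathbb E_{z\sim\mathbb D}[\ell(u,z)-\ell^*(z)]$. For a constant $c_0>0$, all $u\in\mathcal U_0$ and all integers $p\ge2$,
$$\mathbb E_{z\sim\mathbb D}|\ell(u,z)-\ell^*(z)|^p\le\tfrac12\,p!\,c_0^{p-1}\,\mathcal R(u,\mathbb D).$$

Every loss in $[0,1]$ satisfies this with $\ell^*=0$ and $c_0=1$. Define the excess transfer error $\mathcal R(\theta)=\mathbb E\,\mathcal R(\mathbb Q_S^\theta,\mathbb D)$. In Section 3 it equals $\frac12\mathbb E\|g_u(x)-g_{u^\dagger}(x)\|^2$, with $u\sim\mathbb Q_S^\theta$.

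**Theorem 4.2.** *Suppose strong overlap and Assumption 4.1 hold. Let $0<\varepsilon\le1/2$ and $\lambda=\varepsilon n/(c_0\Lambda^2)$. Then $\hat{\mathscr Q}$ is almost surely well defined, and with probability at least $1-\delta$,*
$$
(1-\varepsilon)\mathcal R(\hat{\mathscr Q})\le\inf_{\mathscr Q}\Big\{(1+\varepsilon)\mathcal R(\mathscr Q)+\frac{2c_0\Lambda^2}{\varepsilon n}\Big(D_{\rm KL}(\mathscr Q\|\mathscr P)+\ln\frac2\delta\Big)\Big\}+4c_0\Lambda\beta_k .
$$
*If $\ell^*=0$, then on the same event every $\mathscr Q$ satisfies*
$$
(1-\varepsilon)\mathcal L(\mathscr Q,\mathcal T)\le\tilde{\mathcal L}(\mathscr Q)+\frac{c_0\Lambda^2}{\varepsilon n}\Big(D_{\rm KL}(\mathscr Q\|\mathscr P)+\ln\frac2\delta\Big)+2c_0\Lambda\beta_k .
$$

With $k=\lceil\ln n\rceil$, $\rho\le n^{-2}$ and $m\gtrsim\kappa\ln^3n$, both remainders have order $1/n$. Under overlap, this removes the $1/m$ term of the fast-rate bounds discussed in Section 1.

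## 5 Concluding Remarks

For overlapping tasks, we have determined how accurately the transfer error of arbitrary data-dependent priors can be certified. Two limitations remain.

First, the constants are conservative. The results concern rates, and we claim no numerical improvement at small sample sizes.

Second, the environments in the proof of Theorem 2.8 lose measurements at random and do not have Gaussian noise. The theorem establishes optimality under the assumptions of Section 2. Whether fewer than $\ln^3n$ measurements suffice for a particular PDE with Gaussian noise is not settled here.

## Appendix A. Proof Details

We repeatedly use the following consequence of Markov's inequality and the Donsker–Varadhan formula. If $F(\theta)$ is random, jointly measurable and bounded below, then with probability at least $1-\delta$, every $\mathscr Q$ satisfies
$$
\mathbb E_{\mathscr Q}F\le D_{\rm KL}(\mathscr Q\|\mathscr P)+\ln\mathbb E_{\mathscr P}\mathbb Ee^{F}+\ln(1/\delta).\tag{7}
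$$

### Proof of Lemma 2.2 (Extrapolation Weights)

The condition $m\ge729\kappa k$ gives $b\le k/3\le k^2/(1+\pi k/2)$. Since $a^2/(1+\pi a/2)$ is increasing in $a$, we have $a\le k$.

Put $t_j=1+j^2/a^2$. By (2), $r_j/r_{j-1}\ge t_j/t_{j-1}>1$ and $r_j/t_j\le r_{j-1}/t_{j-1}+1/t_j$. Hence
$$\frac{r_j}{t_j}\le\sum_{i\ge0}\frac1{t_i}\le1+\frac{\pi a}2=\frac{a^2}b .$$
It follows that
$$r_j\le\frac{a^2+j^2}b\le\frac{2k^2}b=\frac29\sqrt{\frac{mk}\kappa}\le m .$$
The polynomial identity is Lagrange interpolation at zero.

For $i>j$ we have $r_i/r_j\ge t_i/t_j$. Consequently $|1-r_j/r_i|\ge|1-t_j/t_i|$ for all $i\ne j$, and
$$|w_j|\le\prod_{i\ne j}\frac{a^2+i^2}{|i^2-j^2|}.$$
For $j=0$, the right side is $W=\prod_{i=1}^k(1+a^2/i^2)\le\sinh(\pi a)/(\pi a)$. For $j\ge1$, the denominator equals $(k-j)!(k+j)!/2$. Therefore
$$
|w_j|\le\frac{2a^2W}{a^2+j^2}\prod_{i=1}^j\Big(1-\frac j{k+i}\Big)\le\frac{2a^2W}{a^2+j^2}\,e^{-j^2/(2k)}.
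$$
Using $\sum_{j\in\mathbb Z}a^2/(a^2+j^2)=\pi a\coth(\pi a)$ and $br_j\le a^2+j^2$, we obtain
$$\sum_j|w_j|e^{br_j/(2k)}\le e^{a^2/(2k)}\cosh(\pi a).$$
Now $\ln\cosh x\le\min(x^2/2,x)\le x^2/(1+x/2)$, so $\ln\cosh(\pi a)\le\pi^2b$. Also $a^2/(2k)\le(\frac12+\frac\pi4)b$, because $a\le k$. The two exponents sum to less than $12b$. ∎

### Proof of Lemma 2.3 (Cancellation of the Synthetic Points)

**Step 1 (Orthogonal expansion).** Condition on $\mathcal F$, on the event where overlap holds. With respect to $\mathbb D^m$, the active part of $S^{(r)}$ has density
$$U_r=\binom mr^{-1}\sum_{|J|=r}\prod_{i\in J}q(z_i).$$
Substitute $q=1+(q-1)$ and use $\binom{m-l}{r-l}/\binom mr=\binom rl/\binom ml$. This gives
$$
U_r=\sum_{l=0}^m\binom rlH_l,\qquad H_l=\binom ml^{-1}\sum_{|J|=l}\prod_{i\in J}\big(q(z_i)-1\big).
$$
The products are orthogonal in $L^2(\mathbb D^m)$, so the $H_l$ are orthogonal and $\|H_l\|_2^2\le\kappa^l/\binom ml$. For $r\le r_k$, Lemma 2.2 gives $\kappa r^2/m\le4k/81$. Since $\binom rl/\binom ml\le(r/m)^l$,
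$$
\binom rl^2\|H_l\|_2^2\le\frac{(4k/81)^l}{l!}.\tag{8}
$$

**Step 2 (Proof of (4)).** The function $r\mapsto\binom rl$ is a polynomial of degree $l$, and it vanishes at zero when $l\ge1$. The weights therefore cancel all terms with $1\le l\le k$. By (8), $l!\ge(l/e)^l$ and $4e/81<e^{-2}$,
$$
\Big\|\sum_jw_jU_{r_j}-1\Big\|_2^2\le\Lambda^2\sum_{l>k}\Big(\frac{4e}{81}\Big)^l\le\Lambda^2e^{-2k}.
$$
By the Cauchy–Schwarz inequality, the overlap event contributes at most $\Lambda e^{-k}\|h(S)\|_{L^2}$ to the left side of (4). Its complement contributes at most $(\Lambda+1)\sqrt\rho\,\max_r\|h(S^{(r)})\|_{L^2}$. This proves (4).

**Step 3 (Proof of (5)).** Condition as in Step 1. Put $t=b/(2k)\le1/6$ and $\bar q=m^{-1}\sum_iq(z_i)$. Maclaurin's inequality gives $U_r\le\bar q^{\,r}$. On $\{\bar q\le1+t\}$, Lemma 2.2 therefore yields $\sum_j|w_j|U_{r_j}\le\Lambda$.

The variables $q(z_i)/\kappa$ lie in $[0,1]$ and have mean $1/\kappa$. By the multiplicative Chernoff bound,
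$$\mathbb D^m(\bar q>1+t)\le e^{-mt^2/(3\kappa)}=e^{-27k/4}.$$
By (8), $\|U_{r_j}\|_2^2\le e^{4k/81}$. The Cauchy–Schwarz inequality then gives $\int_{\{\bar q>1+t\}}U_{r_j}\,d\mathbb D^m\le e^{-k}$.

Thus the overlap event contributes at most $\Lambda\mathbb Eh(S)+\Lambda e^{-k}H$ to (5). Its complement contributes at most $\Lambda\rho H$. ∎

### Proofs of Theorem 2.4 and Corollary 2.6 (Generalization Bounds)

Let $h(S)=\mathcal L(\mathbb Q_S^\theta,\mathbb D)$. For $r\ge1$ we have $\mathbb E\,\ell_\theta(S^{(r)},z^*)=\mathbb Eh(S^{(r)})$. Apply (4) to $h-c$ and use $\sum_jw_j=1$ to get
$$
|\mathbb E\tilde{\mathcal L}(\theta)-\mathcal L(\theta,\mathcal T)|\le\Lambda\beta_kV_\theta.\tag{9}
$$
Combining (9) with (7), for $F=\lambda|\tilde{\mathcal L}-\mathbb E\tilde{\mathcal L}|$, proves the theorem.

Under Assumption 2.5, $V_\theta\le s_{\rm II}\le s$. Put $Y_j=\ell_\theta(S^{(r_j)},z^*)$. By Jensen's inequality, $Y_j-h(S^{(r_j)})$ is sub-Gaussian with factor $s_{\rm I}^2$, given $\mathcal F$ and $S^{(r_j)}$. Hoeffding's lemma for $h(S^{(r_j)})$ then shows that $Y_j-\mathbb EY_j$ has factor $s^2$.

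By convexity of the exponential, $\sum_jw_j(Y_j-\mathbb EY_j)$ has factor $\Lambda^2s^2$. The tasks are independent, so $Y=\tilde{\mathcal L}(\theta)-\mathbb E\tilde{\mathcal L}(\theta)$ has factor $\sigma^2=\Lambda^2s^2/n$. With $Z$ an independent standard normal variable,
$$\mathbb Ee^{Y^2/(4\sigma^2)}=\mathbb Ee^{ZY/(\sqrt2\sigma)}\le\mathbb Ee^{Z^2/4}=\sqrt2 .$$
Apply (7) with $F=Y^2/(4\sigma^2)$, use Jensen's inequality, and add (9). This gives (6). ∎

### Proof of Theorem 2.8 (Minimax Width)

Write $\mu=m/\kappa$.

For the upper bound, suppose first that $\mu\ge729L$. Apply (6) with $k=\lceil L/2\rceil\le L$, $\rho=0$, the uniform hyper-prior and point masses $\mathscr Q$. If instead $\mu<729L$, then $A\ge L/27$, and the trivial bound $\Delta^*\le1=\sqrt{K/n}\,e^{L/2}$ suffices.

For the lower bound, all priors are point masses, so each base posterior equals its prior. In this proof, $s$ denotes an element of $\{\pm1\}^d\cup\{0\}$.

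**Step 1 (Reduction to testing).** Suppose that admissible environments $\mathcal T_s$ and a number $G>0$ satisfy the following conditions.

- (a) For all $\theta$ and $s$, $\ \big|\mathcal L(\theta,\mathcal T_s)-\mathcal L(\theta,\mathcal T_0)+G\langle\theta,s\rangle/d\big|\le G/16$.
- (b) Some event has probability at least $1/2$ in every $\mathcal T_s$, and the laws $P_s$ of the data given this event satisfy $1+\chi^2(P_s\|P_0)\le e^{K/16}$.

We claim that $\Delta^*\ge G/8$. Suppose a statistic has width $\Delta<G/8$, and let $A_s$ be the event that it is within $\Delta$ of $\mathcal L(\cdot,\mathcal T_s)$. Then $P_s(A_s)\ge1-2\delta$.

If $A_s$ and $A_{s'}$ both occur, maximizing over $\theta$ in (a) gives $G\|s-s'\|_1/d\le2\Delta+G/8$. Hence $\|s-s'\|_1<d/2$. In particular, $A_s\cap A_0=\emptyset$ for $s\neq0$, so $P_0(A_s)\le2\delta$.

Moreover, the sign vectors for which $A_s$ occurs lie in a Hamming ball of radius $d/4$. By Hoeffding's inequality, they form a fraction at most $e^{-d/8}$ of the cube. Some sign vector therefore satisfies
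$$P_0(A_s)\le\min(2\delta,e^{-d/8})\le\delta^{3/8}e^{-d/16}\le\tfrac12e^{-K/16},$$
where we used $\delta\le1/16$. By the Cauchy–Schwarz inequality and (b), $(7/8)^2\le P_s(A_s)^2\le1/2$. This contradiction proves the claim.

**Step 2 (The parametric bound).** Put $\epsilon=\sqrt{K/(16n)}$. Draw $\iota$ uniformly from $\{1,\dots,d\}$, and then $\xi\in\{\pm1\}$ with mean $\epsilon s_\iota$. Let
$$\mathbb D=\tfrac12\delta_\star+\tfrac12\delta_{(\iota,\xi)},\qquad\mathbb D'=\delta_\star,\qquad\mathbb P_S^\theta=\delta_\theta .$$
The loss is $1/2$ at $\star$ and $(1-\theta_\iota\xi)/2$ at $(\iota,\xi)$.

Condition (a) holds with $G=\epsilon/4$. Each task has $\chi^2$-divergence at most $\epsilon^2$, so (b) holds. Hence $\Delta^*\ge\sqrt{K/n}/128$.

**Step 3 (Tasks that hide one bit at each threshold).** Let $p_l(v)=\binom mlv^l(1-v)^{m-l}$, and write $\sigma(f)=\int f\,d\sigma$. Take a set $I\subset\{0,\dots,m-1\}$, a probability measure $\nu$ on $[1/\kappa,1]$, and signed measures $(\sigma_t)_{t\in I}$ with $\sum_t|\sigma_t|\le\nu$. We show that
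$$
\sum_{t\in I}\sum_{l<t}\frac{\sigma_t(p_l)^2}{\nu(p_l)}\le\frac K{16n}
\quad\Longrightarrow\quad
\Delta^*\ge\frac1{32}\sum_{t\in I}\sigma_t\big((1-v)p_t\big).\tag{10}
$$
We may assume that the last sum is positive.

*The environment.* Let $\mathbb F$ be a large finite field. Draw $\iota$ uniformly from $\{1,\dots,d\}$. Then draw $(v,\xi)\in[1/\kappa,1]\times\{\pm1\}^I$ from the probability measure
$$2^{-|I|}\Big(\nu+s_\iota\sum_{t\in I}\xi_t\sigma_t\Big)(dv).$$
Given these, draw independent functions $g_t:\mathbb F\to\mathbb F$. If $\xi_t=1$, then $g_t$ is a uniform polynomial of degree less than $m-t$. If $\xi_t=-1$, it is a uniform function.

A measurement has $x$ uniform on $\mathbb F$. Independently of $x$, it is lost with probability $v$, in which case $y=\star$. Otherwise $y=(\iota,(g_t(x))_{t\in I})$. Let $\mathbb D'$ be the law of a lost measurement. Since $v\ge1/\kappa$, the environment is admissible.

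*The information in the data.* Condition on the event that the inputs within each dataset are distinct. This event is independent of the tasks and of which measurements are lost. Its probability is at least $1/2$ for large $\mathbb F$.

Let $E$ be the number of lost measurements in a task. For $t\le E$, at most $m-t$ values of $g_t$ are seen. These are independent and uniform for either value of $\xi_t$. The dataset is therefore generated from $(\iota,E,(\xi_t)_{t>E})$ by a kernel that does not depend on $s$.

Under $\mathcal T_0$, the event $E=l$ has probability $\nu(p_l)$, and the $\xi_t$ are uniform signs independent of one another and of $(\iota,E)$. On this event, the likelihood ratio of the triple under $\mathcal T_s$ is
$$1+s_\iota\sum_{t\in I,\ t>l}\xi_t\frac{\sigma_t(p_l)}{\nu(p_l)}.$$
By orthogonality and data processing, the $\chi^2$-divergence per task is at most the double sum in (10). The tasks remain independent after conditioning, so (b) holds.

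*The prediction function.* A parameter is a triple $u=(\varsigma,t,P)$, where $\varsigma\in\{-1,0,1\}$, $t\in I$ and $P:\mathbb F\to\mathbb F$. Writing $y_t$ for the coordinate of $y$ indexed by $t$, set
$$\ell(u,z)=\tfrac12-\tfrac\varsigma2\,\mathbf 1\{y\ne\star,\ y_t=P(x)\}.$$
If the inputs are distinct and $E=t\in I$, the prior is the point mass at $(\theta_\iota,t,\hat P)$. Here $\hat P$ is the polynomial of degree less than $m-t$ through the $m-t$ observed values of $g_t$. The label $\iota$ is observed because $t<m$. In all other cases, take $\varsigma=0$.

If $\xi_t=1$, then $\hat P=g_t$. If $\xi_t=-1$, the two agree at a new input with probability $1/|\mathbb F|$. Hence, as $|\mathbb F|\to\infty$, uniformly in $\theta$ and $s$,
$$
\mathcal L(\theta,\mathcal T_s)\longrightarrow\frac12-\frac1{4d}\sum_{\iota=1}^d\theta_\iota\sum_{t\in I}(\nu+s_\iota\sigma_t)\big((1-v)p_t\big).
$$
For a large field, (a) holds with $G=\frac14\sum_t\sigma_t((1-v)p_t)$. Step 1 now gives (10).

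In particular, the choice $I=\{0\}$ and $\nu=\sigma_0=\delta_{1/\kappa}$ yields
$$\Delta^*\ge\tfrac1{32}(1-1/\kappa)^{m+1}\ge ce^{-2\mu}.\tag{11}$$

**Step 4 (Signed measures from a Blaschke product).** Suppose $\mu\ge40$. Let $k\le\mu$ be an odd positive integer, put $\omega=\frac17\sqrt{k/\mu}$, and let $\nu_0$ be uniform on $[1/\kappa,16/\kappa]$. For each integer $t\in[4\mu,5\mu]$, we construct a signed measure $\bar\sigma_t$ on $[1/\kappa,1]$ such that
$$
\|\bar\sigma_t\|\le40\mu e^{5k},\qquad
\sum_{l<t}\frac{\bar\sigma_t(p_l)^2}{\nu_0(p_l)}\le300\mu,\qquad
\bar\sigma_t\big((1-v)p_t\big)\ge e^{k\omega/3}-1.\tag{12}
$$
Here $\|\sigma\|$ is the total mass of $|\sigma|$.

Put $\zeta_i=1-\omega(1+i/k)\in[1-2\omega,1-\omega]$ for $1\le i\le k$, and define
$$\mathsf B(\zeta)=\prod_{i=1}^k\frac{\zeta-\zeta_i}{1-\zeta_i\zeta}.$$
Partial fractions give
$$
\frac1{\mathsf B(\zeta)}=\mathsf B(0)+\sum_i\frac{\alpha_i}{\zeta-\zeta_i},\qquad
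\alpha_i=(1-\zeta_i^2)\prod_{j\ne i}\frac{1-\zeta_i\zeta_j}{\zeta_i-\zeta_j}.\tag{13}
$$
On the unit circle $|\mathsf B|=1$. Expanding (13) in powers of $1/\zeta$ and applying Parseval's identity, we find
$$\sum_{j\ge0}\Big(\sum_i\alpha_i\zeta_i^j\Big)^2\le1.\tag{14}$$
Since $1-\zeta_i\zeta_j\le4\omega\le1$ and $|\zeta_i-\zeta_j|=\omega|i-j|/k$,
$$\sum_i|\alpha_i|\le\sum_i\frac{(4k)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(8k)^{k-1}}{(k-1)!}\le(8e)^k.\tag{15}$$

Let $v_*=t/(m+1)\ge3/\kappa$, and let $o=v_*/(1-v_*)$. Since $\kappa\ge16$, we have $o\le1/2$. Define
$$v_i=\frac o{o+\zeta_i}\in[v_*,1),\qquad\bar\sigma_t=\sum_i\frac{\alpha_i}{p_{t-1}(v_i)}\,\delta_{v_i}.$$

*First estimate in (12).* The integer $t-1$ is a mode of $\mathrm{Bin}(m,v_*)$. By Markov's inequality, this law gives mass at least $1/2$ to $\{0,\dots,2t-1\}$. Thus
$$p_{t-1}(v_*)\ge\frac1{4t}\ge\frac1{20\mu}.$$
With $y=1/\zeta_i-1\le4\omega$, and using $mv_*\le t$,
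$$
\frac{p_{t-1}(v_i)}{p_{t-1}(v_*)}=\frac{(1+y)^{t-1}}{(1+v_*y)^m}\ge\zeta_i\,e^{-ty^2/2}\ge\tfrac12e^{-40\mu\omega^2}\ge\tfrac12e^{-k}.
$$
The estimate follows from (15) and $8e^2\le e^5$.

*Second estimate.* For $0\le l<t$, put $\pi_l=p_l(v_*)/p_{t-1}(v_*)\le1$. The odds of $v_i$ are $o/\zeta_i$, so
$$\bar\sigma_t(p_l)=\pi_l\sum_i\alpha_i\zeta_i^{\,t-1-l}.$$
By (14), it suffices to prove $\nu_0(p_l)\ge\pi_l/(300\mu)$.

If $l\le2\mu$, then $p_l$ decreases on $[2/\kappa,1]$. Integrating over $[2/\kappa,3/\kappa]$ gives $\nu_0(p_l)\ge p_l(v_*)/15\ge\pi_l/(300\mu)$.

If $2\mu<l<t$, then $(m+1)p_l$ is a beta density. Its mean $(l+1)/(m+2)$ lies in $[3/(2\kappa),5/\kappa]$, and its variance is at most $(l+1)/m^2\le5/(\mu\kappa^2)$. By Chebyshev's inequality, it gives $[1/\kappa,16/\kappa]$ mass at least $1-20/\mu\ge1/2$. Hence $\nu_0(p_l)\ge\kappa/(30(m+1))\ge1/(60\mu)$.

*Third estimate.* We have $(1-v_i)p_t(v_i)/p_{t-1}(v_i)=v_i/o=1/(o+\zeta_i)$. By (13),
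$$\bar\sigma_t\big((1-v)p_t\big)=\mathsf B(0)-\frac1{\mathsf B(-o)}.$$
Each factor of $\mathsf B(-o)$ is negative and has modulus
$$1-\frac{(1-o)(1-\zeta_i)}{1+o\zeta_i}\le1-\frac\omega3 .$$
Since $k$ is odd and $|\mathsf B(0)|\le1$, this completes the proof of (12).

**Step 5 (Combination).** Let $L_0=\min(L,\mu)$. We prove that
$$\Delta^*\ge c\sqrt{K/n}\,\exp\Big(c\sqrt{L_0^3/\mu}\Big).\tag{16}$$
Fix a large absolute constant $C_1$. If $L_0^3\le C_1\mu$, then (16) follows from Step 2.

Otherwise, $\sqrt{C_1}\le L_0\le\mu\le L_0^3$. For large $C_1$, we have $\mu\ge40$ and can choose an odd $k\in[L_0/40,L_0/20]$. For an absolute constant $c_1>0$, it satisfies
$$k\omega/3\ge c_1\sqrt{L_0^3/\mu}\ge1 .$$

Take $I=\mathbb Z\cap[4\mu,5\mu]$, so that $\mu/2\le|I|\le2\mu$. Put $\sigma_t=c_2\mu^{-1}\sqrt{K/n}\,\bar\sigma_t$. Since $\sqrt{K/n}=e^{-L/2}$, the first estimate in (12) gives
$$\sum_t\|\sigma_t\|\le80c_2\mu\,e^{5k-L/2}\le80c_2L_0^3e^{-L_0/4}\le\tfrac12$$
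for a small absolute constant $c_2$. Define
$$\nu=\sum_t|\sigma_t|+\Big(1-\sum_t\|\sigma_t\|\Big)\nu_0\ \ge\ \tfrac12\nu_0 .$$
The double sum in (10) is then at most $1200c_2^2K/n$, which is at most $K/(16n)$ for small $c_2$. Therefore
$$\Delta^*\ge\frac{c_2}{64}\sqrt{K/n}\,\big(e^{k\omega/3}-1\big),$$
and (16) follows.

If $L\le\mu$, then (16) is the required lower bound. If $\mu<L\le8\mu$, then $\sqrt{L_0^3/\mu}=\mu\ge A/8$, and (16) again suffices. If $L>8\mu$, then (11) gives $\Delta^*\ge ce^{-L/4}=c\sqrt{K/n}\,e^{A/4}$. ∎

### Proof of Lemma 3.2 (General Inverse Problems)

Write $g=g_u(x)$ and $g^\dagger=g_{u^\dagger}(x)$. Both have norm at most $B$. With the white noise $W=\Gamma^{-1/2}\eta$,
$$\ell(u,z)=\big(\tfrac12\|g\|^2-\langle g,g^\dagger\rangle\big)-\langle g,W\rangle .$$
The first term lies in $[-B^2/2,3B^2/2]$. Given $x$, the second is centered Gaussian with variance at most $B^2$. Hoeffding's lemma gives $s_{\rm I}^2=B^4+B^2$, and we may take $s_{\rm II}=B^2$. This proves part 1.

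For part 2, put $\phi=g-g^\dagger$. Then $\ell-\ell^*=\frac12\|\phi\|^2-\langle\phi,W\rangle$ and $\mathcal R(u,\mathbb D)=\frac12\mathbb E\|\phi\|^2$. Given $x$, we have $|\ell-\ell^*|\le\|\phi\|(B+|Z|)$ for a standard normal $Z$. Since $\|\phi\|\le2B$ and $\mathbb E|Z|^p\le p!/2$ for $p\ge2$, Minkowski's inequality yields
$$
\mathbb E|\ell-\ell^*|^p\le2\mathcal R(u,\mathbb D)\,(2B)^{p-2}(B+1)^p\,\frac{p!}2\le\frac{p!}2\,c_0^{p-1}\mathcal R(u,\mathbb D).
$$

For part 3, let $\mathbb D_0$ be the law of $(x,\eta)$, and put $V=\mathcal C^{1/2}\Gamma^{-1/2}y$. By the Cameron–Martin formula,
$$
\frac{d\mathbb D}{d\mathbb D_0}=\exp\Big(\langle\mathcal C^{-1/2}g^\dagger,V\rangle-\tfrac12\|g^\dagger\|^2\Big)\ge e^{-M\|V\|-B^2/2}.
$$
Under $\mathbb D_0$, the event $\|V\|^2\le2\operatorname{Tr}\mathcal C$ has probability at least $1/2$. The density $d\mathbb D'/d\mathbb D_0$ is at most $2$ on this event and vanishes elsewhere. Dividing the two densities gives the claim. ∎

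### Proof of Lemma 3.3 (Reference Fitted to a Pilot)

Suppose a cell contains $j$ pilot points. The conditional probability that it is empty, or that its average noise exceeds $\tau/2$ in modulus, is at most $2e^{-j/8}$. Average over the binomial count and sum over the cells. Since $1-e^{-1/8}\ge1/9$, the failure probability for a pilot of size $m'$ is at most $2Ne^{-m'/(9N)}\le\rho$.

Outside this event, $D=(\hat g(x)-\mathcal L_x\mathcal G(u^\dagger))/\tau$ satisfies $|D|\le1$ for every $x$. With $t=(y-\hat g(x))/\tau$,
$$q(x,y)=\sqrt2\,\exp\big(-t^2+(t+D)^2/2\big)\le\sqrt2\,e^{D^2}<4 .\qquad∎$$

### Proof of Theorem 4.2 (Oracle Inequality)

The case $p=2$ of Assumption 4.1 gives $0\le\mathcal R(u,\mathbb D)\le c_0$. For one task, define
$$X=\sum_jw_j\big(\ell_\theta(S^{(r_j)},z^*)-\ell^*(z^*)\big),$$
and let $\tilde{\mathcal R}(\theta)$ be its average over the $n$ tasks. Since $\sum_jw_j=1$, the difference $\tilde{\mathcal L}(\theta)-\tilde{\mathcal R}(\theta)$ does not depend on $\theta$.

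Apply Lemma 2.3 to $h(S)=\mathcal R(\mathbb Q_S^\theta,\mathbb D)$. By (4), $|\mathbb EX-\mathcal R(\theta)|\le c_0\Lambda\beta_k$. By Jensen's inequality, Assumption 4.1 and (5), every integer $p\ge2$ satisfies
$$
\mathbb E|X|^p\le\frac{p!}2(c_0\Lambda)^{p-1}\sum_j|w_j|\,\mathbb Eh(S^{(r_j)})\le\frac{p!}2(c_0\Lambda)^{p-1}\Lambda\big(\mathcal R(\theta)+c_0\beta_k\big).\tag{17}
$$

Let $t=\lambda/n$. Then $tc_0\Lambda\le1/2$ and $tc_0\Lambda^2=\varepsilon$. Summing the exponential series gives
$$\mathbb Ee^{\pm tX}\le\exp\big(\pm t\,\mathbb EX+t\varepsilon(\mathcal R(\theta)+c_0\beta_k)\big).$$
By independence of the tasks,
$$\mathbb E\exp\Big(\lambda\big[\,|\tilde{\mathcal R}(\theta)-\mathcal R(\theta)|-\varepsilon\mathcal R(\theta)-2c_0\Lambda\beta_k\big]\Big)\le2 .$$
By (7), with probability at least $1-\delta$, every $\mathscr Q$ of finite divergence satisfies
$$
|\tilde{\mathcal R}(\mathscr Q)-\mathcal R(\mathscr Q)|\le\varepsilon\mathcal R(\mathscr Q)+\frac{D_{\rm KL}(\mathscr Q\|\mathscr P)+\ln(2/\delta)}\lambda+2c_0\Lambda\beta_k.\tag{18}
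$$
When $\ell^*=0$, this gives the second assertion.

Estimate (17) also bounds $\mathbb Ee^{3t|X|/2}$ uniformly in $\theta$. Hence $\mathbb E_{\mathscr P}e^{3\lambda|\tilde{\mathcal R}|/2}<\infty$ almost surely. It follows that $\hat{\mathscr Q}$ is well defined, has finite divergence, and minimizes $\tilde{\mathcal R}(\mathscr Q)+D_{\rm KL}(\mathscr Q\|\mathscr P)/\lambda$. Applying (18) to $\hat{\mathscr Q}$ and using this minimality, we obtain, for every $\mathscr Q$ of finite divergence,
$$
(1-\varepsilon)\mathcal R(\hat{\mathscr Q})\le\tilde{\mathcal R}(\mathscr Q)+\frac{D_{\rm KL}(\mathscr Q\|\mathscr P)+\ln(2/\delta)}\lambda+2c_0\Lambda\beta_k .
$$
A second application of (18), now to $\mathscr Q$, completes the proof. ∎
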